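\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}

\title{Output feedback stabilization of all detectable cascades of $N$ heat equations by one linear time-varying controller of dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cascades of $N$ heat equations coupled at the boundary, with a scalar boundary input on the first equation and a scalar distributed or pointwise measurement on the last one. Nothing is assumed on the relative position of the spectra. We prove that a single linear time-varying controller of dimension one, independent of $N$, of the coefficients and of the sensor, stabilizes every such cascade whose unobservable modes are exponentially stable. Decay holds in $L^2$ and $H^1$ norms, at every rate smaller than that of the slowest unobservable mode. The gains must be unbounded, but they may grow arbitrarily slowly. This is an existence result, with no estimate of the overshoot. For a known cascade measured at its free end, we also determine, up to absolute constants, the least dimension $n^*$ of a linear time-invariant controller whose decay rate exceeds $\delta>0$. For $N$ identical equations with unit diffusivity and constant reaction coefficient $a>-\delta$, the number $n^*+1$ is comparable to $N(1+\sqrt{a+\delta})$.
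\end{abstract}

\section{Introduction}

Feedback laws for cascades of two heat equations have been obtained by backstepping in \cite{KG} and by spectral reduction in \cite{TWK,LPT2}. Systems of $N$ equations with $N$ boundary inputs are treated in \cite{VK}. A cascade of arbitrary length with one input and one output was stabilized by Lhachemi, Prieur and Tr\'elat \cite{LPT}. Their equations have known constant coefficients, and their spectra are either pairwise disjoint or identical. When the slow modes are observable, they reach a prescribed decay rate with an observer-based controller. This controller depends on the plant and on the rate, and its dimension is not estimated.

For one known parabolic plant, finite-dimensional compensators exist under modal controllability and observability conditions; see \cite{Cu} and, for very general input and output operators, \cite{NP}. Computable sufficient dimensions are given in \cite{KF,GM}. For unknown plants, the classical controllers are nonlinear. They rely on parameter adaptation \cite{SK}, on switching among candidate compensators \cite{Ma,LM,LT}, or on high gain, which gives a first-order controller for minimum phase plants with invertible high-frequency gain \cite{LZ}. See also \cite{SHW} for compact sets of discrete-time systems. Linear periodic controllers can stabilize finite sets \cite{KPT,Ka} and compact sets \cite{Mi} of finite-dimensional plants, provided the set is known in advance. We know of no published linear controller of fixed dimension that works without a priori bounds, nor of two-sided estimates of the dimension that a long cascade requires.

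This paper addresses both questions for the system
\begin{subequations}\label{sys}
\begin{align}
& y^j_t=d_jy^j_{xx}+a_j(x)y^j,\qquad y^j_x(t,1)=0, && 1\le j\le N,\\
& y^j_x(t,0)=\kappa_jy^{j+1}(t,1), && 1\le j\le N-1,\\
& y^N_x(t,0)=\kappa_Nu(t),\\
& z(t)=\int_{[0,1]}y^1(t,\cdot)\,d\mu_0+\int_{[0,1]}y^1_x(t,\cdot)\,d\mu_1 .
\end{align}
\end{subequations}
Here $x\in(0,1)$, $d_j>0$, $\kappa_j\in\R\setminus\{0\}$, $a_j\in L^\infty(0,1;\R)$, and $\mu_0,\mu_1$ are finite signed measures. The systems of \cite{LPT} correspond to $d_j=\kappa_j=1$, constant $a_j$, and $(\mu_0,\mu_1)$ equal to $(c\,dx,0)$, $(\delta_\xi,0)$ or $(0,\delta_\xi)$. Let $-\rho$ be the largest unobservable eigenvalue, with $\rho=+\infty$ if there is none. No output feedback can achieve a decay rate larger than $\rho$.

Our main result, Theorem~\ref{thm:univ}, provides three smooth scalar functions $f,g,h$, chosen once and for all, such that
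\begin{equation}\label{ctrl}
\dot w=f(t)w+g(t)z,\qquad u=h(t)w,\qquad w(t)\in\R,
\end{equation}
stabilizes every system \eqref{sys} with $\rho>0$, at every rate $\delta<\rho$, in $L^2$ and $H^1$ norms. This covers at once all the plants, sensors and rates of \cite{LPT}. The gains may grow as slowly as one wishes. Neither bounded gains nor a linear controller of dimension zero can do the same (Proposition~\ref{prop:sharp}). Unlike the controller of \cite{LPT}, ours is time-varying and is not explicit.

Time variation is unavoidable. For $z=y^1(t,1)$, Theorem~\ref{thm:lti} gives the least dimension of a linear time-invariant controller up to absolute constants, uniformly in $N$, in the coefficients and in the rate. For identical unstable equations, this dimension grows linearly with $N$.

Several ideas come from earlier work. Miller \cite{Mi} showed that a linear periodic controller can evaluate polynomials in unknown plant data by probing the plant. Producing such polynomials by commutators is the method of ensemble control \cite{LK,ABS}, and the use of limits of fast motions goes back to the enlargement technique \cite{JK}. Feedbacks of increasing strength are concatenated, for a known heat equation, in \cite{CN}. What we add is that one scalar state suffices to multiply by any continuous function of the unknown impulse response (Lemma~\ref{lem:mult}). Together with the triangular structure of the cascade, this allows one controller to reach a different optimal rate on each plant.

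Section~\ref{sec:compact} deals with parameters in a known compact set. This restriction is removed in Section~\ref{sec:univ}. Time-invariant controllers are studied in Section~\ref{sec:lti}, and Section~\ref{sec:concl} lists open questions.

\section{Cascades with parameters in a compact set}\label{sec:compact}

A \emph{plant} is a list $p=(N,(d_j),(\kappa_j),(a_j),\mu_0,\mu_1)$. For an integer $R\ge1$, let $\cP_R$ be the set of plants such that
\[
N,\ d_j^{\pm1},\ |\kappa_j|^{\pm1},\ \|a_j\|_{L^\infty},\ \|\mu_0\|,\ \|\mu_1\|\ \le R .
\]
With the weak-$*$ topologies on the $a_j$ and on the measures, $\cP_R$ is compact and metrizable. A \emph{compact family} is a closed subset of some $\cP_R$. A single plant is an example.

\subsection{Spectral properties}

Let $\cH^0=L^2(0,1)^N$ and $\cH^1=H^1(0,1)^N$, with norms $|\cdot|_0$ and $|\cdot|_1$, and let $\cH^{-1}$ be the dual of $\cH^1$ with pivot space $\cH^0$. These spaces are real, and are complexified for spectral arguments. A compact family splits into finitely many open and closed pieces on which $N$ is constant. Notation such as $C(\cP;\cH^0)$ is understood piece by piece, and the index $p$ is often omitted.

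Define $\cA_p:\cH^1\to\cH^{-1}$, $\cB_p\in\cH^{-1}$ and $\cC_p:C^1([0,1])^N\to\R$ by
\begin{gather*}
\langle\cA y,v\rangle=\sum_{j=1}^N\int_0^1(a_jy^jv^j-d_jy^j_xv^j_x)\,dx-\sum_{j=1}^{N-1}d_j\kappa_jy^{j+1}(1)v^j(0),\\
\langle\cB,v\rangle=-d_N\kappa_Nv^N(0),\qquad \cC y=\int y^1d\mu_0+\int y^1_x\,d\mu_1 .
\end{gather*}
Then \eqref{sys} reads $\dot y=\cA y+\cB u$, $z=\cC y$. The domain of $\cA$ in $\cH^0$ consists of the elements of $H^2(0,1)^N$ that satisfy the boundary conditions with $u=0$.

\begin{lem}\label{lem:sg}
Let $\cP$ be a compact family. Each $\cA_p$ has compact resolvent and generates an analytic semigroup $S_p$ on $\cH^0$ and on $\cH^{-1}$. For $t>0$, set $b_p(t)=S_p(t)\cB_p\in\cH^0$ and $\ell_p(t)=\cC_pS_p(t)\in(\cH^0)'$.
\begin{enumerate}
\item[(i)] For every $T>0$ there is $C$ such that, for $p\in\cP$, $0<t\le T$ and $i\in\{-1,0,1\}$,
\[
\|S(t)\|_{\mathcal L(\cH^i)}\le C,\qquad \|S(t)\|_{\mathcal L(\cH^0,\cH^1)}\le Ct^{-1/2},\qquad \|\ell(t)\|\le Ct^{-3/4}.
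\]
\item[(ii)] $S_p(t)y\to y$ in $\cH^0$ as $t\to0$, uniformly for $p\in\cP$ and $y$ in a compact subset of $\cH^0$.
\item[(iii)] The maps $S$, $b$, $\ell$ are real analytic on $(0,\infty)$ with values in the Banach spaces $C(\cP;\mathcal L(\cH^0,\cH^1))$, $C(\cP;\cH^0)$, $C(\cP;(\cH^0)')$, respectively.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\|v\|_{L^\infty}^2\le C\|v\|_{L^2}\|v\|_{H^1}$, there are $c,C,\omega>0$, independent of $p$, such that
\[
|\langle\cA y,v\rangle|\le C|y|_1|v|_1,\qquad \langle(\omega-\cA)y,y\rangle\ge c|y|_1^2 .
\]
We use the standard consequences of these inequalities \cite[Section~3.6]{Ta}, whose constants depend only on $c,C,\omega$ and $T$. The resolvent is bounded in $\mathcal L(\cH^{-1},\cH^1)$ on a sector $|\arg(\lambda-\omega)|\le\pi/2+\alpha$ with $\alpha>0$. The semigroup is analytic on $\cH^0$ and $\cH^{-1}$. It satisfies the first two bounds of (i), as well as $\|\cA S(t)\|_{\mathcal L(\cH^0)}\le C/t$. The resolvent is compact because $\cH^1$ is compactly embedded in $\cH^0$.

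It follows that $\|S(t)y\|_{H^2}\le Ct^{-1}|y|_0$. The inequality $\|v\|_{C^1}^2\le C\|v\|_{H^1}\|v\|_{H^2}$ then gives the bound on $\ell$. If $y\in\cH^1$, then $S(t)y-y$ is $O(t)$ in $\cH^{-1}$ and $O(1)$ in $\cH^1$, hence $O(\sqrt t)$ in $\cH^0$, uniformly in $p$. Density gives (ii).

The products $y^jv^j$ with $|y|_1,|v|_1\le1$ form a relatively compact subset of $L^1(0,1)$. Hence $p\mapsto\cA_p$ is norm continuous from $\cP$ to $\mathcal L(\cH^1,\cH^{-1})$, and the resolvent is norm continuous in $p$. The formula $S(t)=\frac1{2\pi i}\int e^{\lambda t}(\lambda-\cA)^{-1}d\lambda$, taken on the boundary of the sector, shows that $S$ is analytic with values in $C(\cP;\mathcal L(\cH^{-1},\cH^1))$. This proves (iii) for $S$ and $b$.

Let $p_n\to p$ and $v_n\rightharpoonup v$ in $\cH^0$. Then $v_n\to v$ in $\cH^{-1}$. So $(\omega-\cA_{p_n})^{-1}v_n$ converges in $\cH^1$, and it is bounded in $H^2$. Therefore
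\begin{equation}\label{C1}
(\omega-\cA_{p_n})^{-1}v_n\to(\omega-\cA_p)^{-1}v\quad\text{in }C^1([0,1])^N .
\end{equation}
Thus $\cC_{p_n}(\omega-\cA_{p_n})^{-1}v_n\to\cC_p(\omega-\cA_p)^{-1}v$. By weak compactness of the unit ball, $p\mapsto\cC_p(\omega-\cA_p)^{-1}\in(\cH^0)'$ is norm continuous. Since $\ell(t)=\cC(\omega-\cA)^{-1}(\omega S(t)-S'(t))$, (iii) also holds for $\ell$.
\end{proof}

Let $\theta_j(\cdot,\lambda)$ solve $d_j\theta''+a_j\theta=\lambda\theta$ with $\theta(1)=1$ and $\theta'(1)=0$. The zeros of $\theta_j'(0,\cdot)$ are the Neumann eigenvalues of the $j$th equation. They form a real sequence tending to $-\infty$. Set
\begin{gather}
\Delta(\lambda)=\prod_{j=1}^N\frac{\theta_j'(0,\lambda)}{\kappa_j},\qquad
M(\lambda)=\int\theta_1(\cdot,\lambda)\,d\mu_0+\int\theta_1'(\cdot,\lambda)\,d\mu_1,\label{Delta}\\
\rho(p)=\inf\{-\lambda\mid\Delta(\lambda)=M(\lambda)=0\},\qquad\inf\emptyset=+\infty .\label{rho}
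\end{gather}

\begin{lem}\label{lem:modes}
The eigenvalues of $\cA$ are the zeros of $\Delta$, and they are geometrically simple. An eigenvector $y$ for $\lambda$ satisfies $\cC y=0$ if and only if $M(\lambda)=0$. Every eigenvector $v$ of $\cA^*$ satisfies $\langle\cB,v\rangle\ne0$. Finally, $\rho$ is lower semicontinuous on every compact family.
\end{lem}

\begin{proof}
The solutions of \eqref{sys} of the form $e^{\lambda t}(y,u)$ are given by
\begin{equation}\label{expsol}
y^j=\alpha\,\theta_j(\cdot,\lambda)\prod_{i<j}\frac{\theta_i'(0,\lambda)}{\kappa_i},\qquad u=\alpha\Delta(\lambda),\qquad\alpha\in\mathbb C,
\end{equation}
and they satisfy $\cC y=\alpha M(\lambda)$. This gives the first two statements.

An eigenvector $v$ of $\cA^*$ solves the same differential equations, with $v^j_x(0)=0$ for all $j$ and $d_jv^j_x(1)=-d_{j-1}\kappa_{j-1}v^{j-1}(0)$ for $j\ge2$. If $v^N(0)=0$, then $v^N=0$, so $v^{N-1}(0)=0$. By induction $v=0$, a contradiction.

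Let $p_n\to p$ with $\rho(p_n)\le\gamma<\infty$. There are unit eigenvectors $y_n$ of $\cA_{p_n}$, with eigenvalues $\lambda_n\in[-\gamma,\omega]$, such that $\cC_{p_n}y_n=0$. Along a subsequence, $\lambda_n\to\lambda$ and $y_n\rightharpoonup y$. Since $y_n=(\omega-\lambda_n)(\omega-\cA_{p_n})^{-1}y_n$, \eqref{C1} shows that $y_n\to y$ in $C^1$. So $y$ is a unit eigenvector of $\cA_p$ for $\lambda$ with $\cC_py=0$, and $\rho(p)\le\gamma$.
\end{proof}

\begin{rem}\label{rem:rho}
We call the plant \emph{detectable} if $\rho>0$. In the setting of \cite{LPT}, $\theta_1(x,\lambda)=\cosh(\sqrt{\lambda-a_1}(1-x))$, and the hypotheses of each of the five theorems there imply $\delta<\rho$. If $z=y^1(t,1)$, then $M=1$ and $\rho=+\infty$. If $\rho$ is finite and $\phi$ is an eigenvector for $-\rho$, the initial states $0$ and $\phi$ give the same output under any input, and the two trajectories differ by $e^{-\rho t}\phi$. So no output feedback has a decay rate larger than $\rho$.
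\end{rem}

\subsection{Spectral reduction of the system}

Let $Z_p=S_p(1)$. This operator is compact and norm continuous in $p$. Its spectrum consists of $0$ and the numbers $e^\lambda$ with $\Delta(\lambda)=0$. If $-\gamma$ is not an eigenvalue of $\cA_p$, let $\Pi_p(\gamma)$ be the finite-rank spectral projector for the eigenvalues larger than $-\gamma$. For $n\ge0$,
\[
Z^n(I-\Pi(\gamma))=\frac1{2\pi i}\oint_{|\zeta|=e^{-\gamma}}\zeta^n(\zeta-Z)^{-1}d\zeta .
\]
Hence $\Pi_p(\gamma)$ is continuous, with locally constant rank, on the open set of plants where it is defined. Uniformly on compact subsets of that set,
\begin{equation}\label{tail}
\|S_p(t)(I-\Pi_p(\gamma))\|\le Ce^{-\gamma t},\qquad t\ge0 .
\end{equation}
The impulse response of the plant is the analytic function $k_p(t)=\cC_pS_p(t)\cB_p$, $t>0$. It satisfies $k(t+s)=\ell(t)b(s)$.

\begin{lem}\label{lem:min}
(i) Suppose that $\gamma<\rho(p)$ and that $\Pi=\Pi_p(\gamma)$ is defined. Then the vectors $\Pi b(t)$, $t>0$, span $\operatorname{ran}\Pi$, and the restrictions of the forms $\ell(t)$, $t>0$, span its dual.

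(ii) If $k_p=k_q$ and $\gamma_0<\min(\rho(p),\rho(q))$, then $\cA_p$ and $\cA_q$ have the same eigenvalues in $[-\gamma_0,\infty)$, with the same algebraic multiplicities.
\end{lem}

\begin{proof}
Let $A_1,C_1$ be the restrictions of $\cA,\cC$ to $\operatorname{ran}\Pi$, and let $B_1=e^{-A_1}\Pi b(1)$, so that $\Pi b(t)=e^{tA_1}B_1$. A left eigenvector of $A_1$, composed with $\Pi$, is represented by an eigenvector $v$ of $\cA^*$. Its value at $B_1$ is $\langle\cB,v\rangle$. By Lemma~\ref{lem:modes} and the Hautus test, $(A_1,B_1,C_1)$ is controllable and observable. This is (i).

For (ii), choose $\gamma$ with $\gamma_0<\gamma<\min(\rho(p),\rho(q))$ such that both projectors are defined. By \eqref{tail}, $k(t)=C_1e^{tA_1}B_1+O(e^{-\gamma t})$ as $t\to\infty$, for each plant. An exponential polynomial with real exponents larger than $-\gamma$ is $O(e^{-\gamma t})$ only if it vanishes. So the two triples are minimal realizations of the same function, and they are similar.
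\end{proof}

The projector $\Pi_p(\gamma)$ jumps when an eigenvalue crosses $-\gamma$. The next lemma provides a substitute that is continuous on a whole compact family. It uses the smooth functional calculus of \cite{CF}, which applies because the cascade is triangular.

\begin{lem}\label{lem:cut}
Let $\cP$ be a compact family and $0<\gamma_1<\gamma_2$. There is $\widetilde\Pi\in C(\cP;\mathcal L(\cH^0))$ such that $\widetilde\Pi_p=\Pi_p(\gamma_1)$ whenever $\cA_p$ has no eigenvalue in $[-\gamma_2,-\gamma_1]$. Moreover, $\widetilde\Pi$ is a uniform limit of polynomials in $Z$ with real coefficients independent of $p$.
\end{lem}

\begin{proof}
If the components of index larger than $j$ vanish initially and $u=0$, they remain zero, and $y^j$ solves a Neumann problem. Hence $Z=Z_0+Z_1$, where $Z_0$ is block diagonal and selfadjoint, and $Z_1$ is strictly block upper triangular. The expansion of $e^{i\tau Z}$ around the unitary group $e^{i\tau Z_0}$, obtained by iterating Duhamel's formula, stops after $N$ terms. Therefore $\|e^{i\tau Z}\|\le C(1+|\tau|)^{N-1}$ for $\tau\in\R$ and $p\in\cP$.

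Take a real $\varphi\in C_c^\infty(\R)$ equal to $0$ on $[-1,e^{-\gamma_2}]$ and to $1$ on $[e^{-\gamma_1},e^\omega+1]$. Write $\varphi(x)=\int\hat\varphi(\tau)e^{i\tau x}d\tau$ and set $\widetilde\Pi=\int\hat\varphi(\tau)e^{i\tau Z}d\tau$. Truncating the integral symmetrically, and then the exponential series, gives the approximating polynomials.

Consider the entire functions
\[
\varphi_\epsilon(\zeta)=\int\hat\varphi(\tau)e^{-\epsilon\tau^2+i\tau\zeta}d\tau=\frac1{\sqrt{4\pi\epsilon}}\int\varphi(x)e^{-(\zeta-x)^2/(4\epsilon)}dx .
\]
The first expression shows that $\varphi_\epsilon(Z)\to\widetilde\Pi$ as $\epsilon\to0$. The second shows that, if $\varphi$ is constant on $(x_0-3r,x_0+3r)$, then $\varphi_\epsilon$ tends to this constant uniformly on the disc $|\zeta-x_0|\le r$. If $\cA_p$ has no eigenvalue in $[-\gamma_2,-\gamma_1]$, finitely many such open discs cover the spectrum of $Z_p$. The holomorphic calculus then gives $\varphi_\epsilon(Z_p)\to\Pi_p(\gamma_1)$.
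\end{proof}

\subsection{Output feedback control strategy}

A \emph{scalar controller} is a system \eqref{ctrl} in which $f,g,h\in C^\infty([0,\infty))$ and the supports of $g$ and $h$ are disjoint. It never measures and acts at the same time. We write $X=(y,w)$ and $|X|_i=|y|_i+|w|$. Solutions starting at time $s$ are understood in the sense that
\begin{equation}\label{voc}
y(t)=S(t-s)y(s)+\int_s^tb(t-r)u(r)\,dr .
\end{equation}

\begin{lem}\label{lem:wp}
For every scalar controller, the closed-loop system has a unique solution from each $X(s)\in\cH^0\times\R$. Given a compact family and $T>0$, there is $C$ such that, for all plants of the family, $0\le s<t\le T$ and $i\in\{0,1\}$,
\[
|X(t)|_i+|u(t)|\le C|X(s)|_i,\qquad |X(t)|_1\le C(t-s)^{-1/2}|X(s)|_0 .
\]
\end{lem}

\begin{proof}
Let $J(t)=\int_0^tb(r)\,dr$. Since $(\omega-\cA)J(t)=\omega J(t)-b(t)+\cB$, the function $J$ is continuous and bounded in $\cH^1$ on $[0,T]$, uniformly in $p$. For $u\in C^1$, the integral in \eqref{voc} equals $J(t-s)u(s)+\int_s^tJ(t-r)\dot u(r)\,dr$. Its $\cH^1$ norm is thus at most $C\|u\|_{C^1}$.

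Split $[0,T]$ into finitely many intervals, on each of which $g=0$ or $h=0$. Where $g=0$, the functions $w$ and $u$ are explicit and smooth. Where $h=0$, the plant evolves freely, and $w$ solves a linear equation whose source is integrable by Lemma~\ref{lem:sg}(i). This gives existence, uniqueness and the estimate for $i=0$. Since $gh=0$, we have $\dot u=(\dot h+fh)w$, so $\|u\|_{C^1([s,T])}\le C|X(s)|_0$. The other estimates follow from \eqref{voc} and Lemma~\ref{lem:sg}(i).
\end{proof}

Fix a compact family $\cP$. We now describe what a scalar controller can do to all its plants at once, in an arbitrarily short time. A \emph{pulse} of length $\eta$ is a triple $f,g,h\in C_c^\infty(0,\eta)$ with at most one nonzero entry. According to whether this entry is $f$, $g$ or $h$, the pulse maps $(y,w)$ to
\begin{equation}\label{pulses}
\begin{gathered}
\big(S(\eta)y,\ e^{\int f}w\big),\qquad
\Big(S(\eta)y,\ w+\int_0^\eta g(t)\ell(t)y\,dt\Big),\\
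\text{or}\qquad\Big(S(\eta)y+w\int_0^\eta h(t)b(\eta-t)\,dt,\ w\Big).
\end{gathered}
\end{equation}
A \emph{program} is a finite concatenation of pulses. A program does not depend on $p$, but its transition operator does.

Let $\mathbb E$ be the algebra of families $U=(U_p)_{p\in\cP}$ of linear operators on $\cH^0\times\R$ such that $(p,X)\mapsto U_pX$ is continuous. We give it the topology of the seminorms
\[
|U|_K=\sup\{|U_pX|_0\mid p\in\cP,\ X\in K\},\qquad K\subset\cH^0\times\R\text{ compact}.
\]
Multiplication is separately continuous. Indeed, $\sup_p\|U_p\|$ is finite by the uniform boundedness principle, and $\{U_pX\mid p\in\cP,\ X\in K\}$ is compact. Let $\mathbb T_\eta\subset\mathbb E$ be the set of transition families of programs of total length at most $\eta$, and set
\[
\mathbb G=\bigcap_{\eta>0}\overline{\mathbb T_\eta}.
\]
This set is closed. It is stable under products, by separate continuity and the inclusion $\mathbb T_{\eta/2}\mathbb T_{\eta/2}\subset\mathbb T_\eta$.

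For $v\in C(\cP;\cH^0)$ and $l\in C(\cP;(\cH^0)')$, define
\[
E(v)(y,w)=(y+wv,w),\qquad E'(l)(y,w)=(y,w+ly),\qquad D(y,w)=(y,0).
\]
Let $\mathbb B$ be the set of those $v$ with $E(cv)\in\mathbb G$ for all $c\in\R$, and $\mathbb L$ the set of those $l$ with $E'(cl)\in\mathbb G$ for all $c\in\R$. Let $\mathbb B_0$ and $\mathbb L_0$ be the closed linear spans of $\{b(t)\}_{t>0}$ and $\{\ell(t)\}_{t>0}$.

\begin{lem}\label{lem:basic}
We have $D\in\mathbb G$. The sets $\mathbb B$ and $\mathbb L$ are closed linear subspaces, and they contain $\mathbb B_0$ and $\mathbb L_0$ respectively.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sg}(ii), the first map in \eqref{pulses} tends to $D$ when $\eta\to0$ and $\int f\to-\infty$.

Fix $\eta>0$. Suppose that a continuous linear form on $C(\cP;\cH^0)$ vanishes on $\int_0^\eta h(t)b(\eta-t)\,dt$ for all $h\in C_c^\infty(0,\eta)$. Then it vanishes on $b(t)$ for $0<t<\eta$, and for all $t>0$ by analyticity. By the Hahn--Banach theorem, these integrals approximate every $v\in\mathbb B_0$. Since $\eta$ is arbitrary, \eqref{pulses} and Lemma~\ref{lem:sg}(ii) give $E(v)\in\mathbb G$. So $\mathbb B_0\subset\mathbb B$. The map $v\mapsto E(v)$ is continuous and $E(v)E(v')=E(v+v')$, so $\mathbb B$ is a closed subspace. The same proof, with the pulses $g$, applies to $\mathbb L$.
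\end{proof}

Let $\mathbb M$ be the closed algebra of functions $m\in C(\cP;\R)$ such that $m(p)=m(q)$ whenever $k_p=k_q$. Since $\ell(t)b(s)=k(t+s)$, the scalar function $lv$ belongs to $\mathbb M$ for all $l\in\mathbb L_0$ and $v\in\mathbb B_0$. The next lemma replaces the identification of the plant.

\begin{lem}\label{lem:mult}
If $m\in\mathbb M$, $v\in\mathbb B_0$ and $l\in\mathbb L_0$, then $mv\in\mathbb B$ and $ml\in\mathbb L$.
\end{lem}

\begin{proof}
Let first $v\in\mathbb B$, $l\in\mathbb L$ and $r>0$. Direct computation gives
\begin{align*}
E(-rv)E'(r^{-2}l)E(rv)(y,w)&=\Big(y-(lv)wv-\frac{ly}rv,\ \ w+\frac{lv}rw+\frac{ly}{r^2}\Big),\\
E'(-rl)E(r^{-2}v)E'(rl)(y,w)&=\Big(y+\frac{ly}rv+\frac w{r^2}v,\ \ w-(lv)\,ly-\frac{lv}rw\Big).
\end{align*}
Letting $r\to\infty$, we find that $E(-(lv)v)$ and $E'(-(lv)l)$ belong to $\mathbb G$. We may multiply $l$ by any real number in the first family, and $v$ in the second. Hence $(lv)v\in\mathbb B$ and $(lv)l\in\mathbb L$. By polarization,
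\begin{equation}\label{polar}
(lv)v'+(lv')v\in\mathbb B,\qquad (lv)l'+(l'v)l\in\mathbb L
\end{equation}
for all $v,v'\in\mathbb B$ and $l,l'\in\mathbb L$.

Fix $s>0$ and let $\mathbb M_s=\{m\in\mathbb M\mid m\,b(s)\in\mathbb B\}$. This is a closed subspace containing $1$. If $m\in\mathbb M_s$, then \eqref{polar} with $v=b(s)$, $v'=m\,b(s)$ and $l=\ell(t)$ shows that $k(t+s)m\in\mathbb M_s$. So $\mathbb M_s$ contains the unital algebra generated by the functions $p\mapsto k_p(\tau)$, $\tau>s$. By analyticity in $\tau$, these functions separate any two plants with different impulse responses. Apply the Stone--Weierstrass theorem on the quotient of $\cP$ by the relation $k_p=k_q$, which is a compact Hausdorff space. It gives $\mathbb M_s=\mathbb M$. By linearity and closedness, $m\mathbb B_0\subset\mathbb B$ for all $m\in\mathbb M$. The second relation in \eqref{polar} gives $m\mathbb L_0\subset\mathbb L$ in the same way.
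\end{proof}

We can now erase the slow modes of all plants simultaneously.

\begin{lem}\label{lem:key}
Let $\cQ\subset\cP$ be compact, and let $\delta>0$ satisfy $\rho>\delta$ on $\cQ$. There are $\delta'>\delta$, $C>0$ and $U\in C(\cP;\mathcal L(\cH^0))$ such that the family $(y,w)\mapsto(Uy,0)$ belongs to $\mathbb G$ and, for all $p\in\cQ$, $t\ge0$ and integers $n\ge1$,
\[
U_pS_p(t)=S_p(t)U_p,\qquad \|S_p(t)U_p^n\|\le Ce^{-\delta't}.
\]
\end{lem}

\begin{proof}
By lower semicontinuity, there is $\gamma_0>\delta$ such that $\rho>\gamma_0$ on $\cQ$. Fix $q\in\cQ$. Choose $\delta<\gamma_1<\gamma_2<\gamma_0$ such that $\cA_q$ has no eigenvalue in $[-\gamma_2,-\gamma_1]$. Write $\Pi_p=\Pi_p(\gamma_1)$ and $r=\operatorname{rank}\Pi_q$. Let $\mathcal O$ be the set of those $p\in\cQ$ for which $\cA_p$ has no eigenvalue in $[-\gamma_2,-\gamma_1]$ and $\operatorname{rank}\Pi_p=r$. This set is open in $\cQ$, by continuity of $Z_p$. By Lemma~\ref{lem:min}(ii), it contains every $p\in\cQ$ with $k_p=k_q$.

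Take $\widetilde\Pi$ from Lemma~\ref{lem:cut}. For positive times $s_1,\dots,s_r,t_1,\dots,t_r$, set
\[
v_i=\widetilde\Pi\,b(s_i),\qquad l_i=\ell(t_i)\widetilde\Pi,\qquad \Gamma=(l_iv_j)_{1\le i,j\le r}.
\]
Since $Z^nb(s)=b(s+n)$ and $\ell(t)Z^n=\ell(t+n)$, we have $v_i\in\mathbb B_0$ and $l_i\in\mathbb L_0$. So the entries of $\Gamma$ belong to $\mathbb M$. By Lemma~\ref{lem:min}(i), we can choose the times so that $\det\Gamma(q)\ne0$. If $r=0$, we set $\det\Gamma=1$, and the sums below are empty.

The function $e(p)=\int_1^2|k_p-k_q|\,dt$ belongs to $\mathbb M$ and vanishes only if $k_p=k_q$. It is therefore at least $3\epsilon$, for some $\epsilon>0$, on the compact set $(\cQ\setminus\mathcal O)\cup\{\det\Gamma=0\}$. Set $\psi=\min(1,\max(0,2-e/\epsilon))$. Then $\psi\in\mathbb M$, $\psi=1$ near $q$, and $\operatorname{supp}\psi$ does not meet that compact set. The entries of $\psi\Gamma^{-1}$, extended by zero, belong to $\mathbb M$. By Lemma~\ref{lem:mult},
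\[
\tilde v_j=\sum_{i=1}^r(\psi\Gamma^{-1})_{ij}v_i\in\mathbb B .
\]
Hence $\mathbb G$ contains $DE(-\tilde v_j)E'(l_j)D$, which is the map $(y,w)\mapsto(y-(l_jy)\tilde v_j,0)$. Since $l_i\tilde v_j=0$ for $i\ne j$, the product of $D$ and of these $r$ maps is $(y,w)\mapsto(Wy,0)$, where
\[
Wy=y-\sum_{j=1}^r(l_jy)\tilde v_j .
\]

Outside $\operatorname{supp}\psi$ we have $W_p=I$. Let $p\in\cQ\cap\operatorname{supp}\psi$. Then $p\in\mathcal O$, so $\widetilde\Pi_p=\Pi_p$ has rank $r$. As $\Gamma(p)$ is invertible, the $v_i$ form a basis of $\operatorname{ran}\Pi_p$. We have $Wv_i=(1-\psi)v_i$, and the $l_j$ vanish on $\ker\Pi_p$. Therefore
\[
W_p=I-\psi(p)\Pi_p,\qquad W_p^n=I-\big(1-(1-\psi(p))^n\big)\Pi_p .
\]
In particular, $W_p^n$ is bounded uniformly in $n\ge1$ and $p\in\cQ$.

Finitely many points $q$ suffice for the corresponding sets $\{\psi=1\}$ to cover $\cQ$. Let $U$ be the product of the corresponding families $W$, and let $\delta'$ be the least of the corresponding numbers $\gamma_1$. For $p\in\cQ$, the factors commute with each other and with $S_p(t)$, and one of them equals $I-\Pi_p(\gamma_1)$. The estimate follows from \eqref{tail}, applied on the compact sets $\cQ\cap\operatorname{supp}\psi$.
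\end{proof}

We say that a scalar controller \emph{has rate $\delta$ on $\cQ$} if there is $C$ such that, for all $p\in\cQ$, $0\le s\le t$, $i\in\{0,1\}$ and $X(s)\in\cH^i\times\R$,
\begin{equation}\label{est}
|X(t)|_i+|u(t)|\le Ce^{-\delta(t-s)}|X(s)|_i .
\end{equation}

\begin{thm}\label{thm:per}
Let $\cQ_1,\dots,\cQ_n$ be compact families, and let $\delta_1,\dots,\delta_n>0$ satisfy $\rho>\delta_j$ on $\cQ_j$. For every sufficiently large $T$, there is a $T$-periodic scalar controller that has rate $\delta_j$ on $\cQ_j$ for each $j$, and whose gains vanish near the multiples of $T$. If $n=1$, every $T>0$ is allowed.
\end{thm}

\begin{proof}
Order the rates increasingly and replace $\cQ_j$ by $\bigcup_{i\ge j}\cQ_i$. The hypothesis still holds, and now $\cP:=\cQ_1\supset\dots\supset\cQ_n$. Let $U_j$ and $\delta_j'$ be given by Lemma~\ref{lem:key} for $\cQ_j\subset\cP$. Set
\[
\mathbf U(y,w)=(U_1U_2\cdots U_ny,0),\qquad \mathbf S(t)(y,w)=(S(t)y,w).
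\]
Then $\mathbf U\in\mathbb G$.

Let $0<\tau<T$. Consider the $T$-periodic controller that runs a program of length $\eta<T-\tau$ from time $\tau$, and has zero gains during the rest of the period. Its monodromy operator is $\mathcal M=\mathbf S(T-\tau-\eta)\Phi\,\mathbf S(\tau)$, where $\Phi$ is the transition family of the program. By Lemma~\ref{lem:sg}(i), all the operators $\mathbf S_p(\tau)$ map the unit ball into one compact set $K$. We can make $\eta$ and $|\Phi-\mathbf U|_K$ arbitrarily small. So $\mathcal M$ can be made arbitrarily close, in operator norm and uniformly on $\cP$, to
\[
\mathcal M_0=\mathbf S(T-\tau)\,\mathbf U\,\mathbf S(\tau).
\]

Take $\tau=1$. A plant of $\cQ_j$ also belongs to $\cQ_1,\dots,\cQ_{j-1}$, so for this plant
\[
S(T-1)U_1\cdots U_n=U_1\cdots U_{j-1}\,\big(S(T-1)U_j\big)\,U_{j+1}\cdots U_n .
\]
All the $U_i$ are bounded on $\cP$. Hence $\|\mathcal M_0\|\le Ce^{-\delta_j'T}$ on $\cQ_j$, with $C$ independent of $T$. For $T$ large, this is at most $\frac12e^{-\delta_jT}$ for every $j$. We then choose the program so that $\|\mathcal M\|\le e^{-\delta_jT}$ on each $\cQ_j$.

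If $n=1$ and $T>0$ is given, take $\tau=T/2$. Then $\mathcal M_0^m(y,w)=(S(mT)U_1^my,0)$, so $\|\mathcal M_0^m\|\le\frac12e^{-\delta_1mT}$ on $\cQ_1$ for some integer $m$. We choose the program so that $\|\mathcal M^m\|\le e^{-\delta_1mT}$.

In both cases, periodicity and Lemma~\ref{lem:wp} give \eqref{est} for $i=0$. They also give it for $i=1$ when $t-s\le1$. When $t-s>1$, we use $|X(t)|_1\le C|X(t-1)|_0$ and the case $i=0$.
\end{proof}

\section{Cascades with entirely unknown parameters}\label{sec:univ}

\subsection{Output feedback control strategy}

The controller runs the periodic controllers of Theorem~\ref{thm:per} one after the other. The schedule is fixed in advance and does not use the measurements, so the controller remains linear.

\begin{thm}\label{thm:univ}
Let $\beta:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a scalar controller \eqref{ctrl}, with $|f|+|g|+|h|\le\beta$, that has the following property. For every plant \eqref{sys} and every $\delta$ with $0<\delta<\rho(p)$, there is $C>0$ such that
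\begin{equation}\label{estuniv}
|y(t)|_i+|w(t)|+|u(t)|\le C\beta(s)\,e^{-\delta(t-s)}\big(|y(s)|_i+|w(s)|\big)
\end{equation}
for all $0\le s\le t$, $i\in\{0,1\}$ and $(y(s),w(s))\in\cH^i\times\R$. The constant $C$ is uniform on every compact family on which $\rho>\delta$.
\end{thm}

\begin{proof}
Replace $\beta(t)$ by $\inf_{0\le s\le t}(\beta(s)+t-s)$. This function is no larger, and it is still nondecreasing, unbounded and at least $1$. We may thus assume that $\beta(t)\le(1+t-s)\beta(s)$ for $s\le t$.

For each $R$ and each rational $\gamma>0$, the set $\{p\in\cP_R\mid\rho(p)>\gamma\}$ is open in the compact metrizable space $\cP_R$. So it has a sequence of compact subsets that eventually contains any given compact subset. Pair each of these sets with $\gamma$, and list all the resulting pairs as $(\cQ_j,\delta_j)$, $j\ge1$. If $\rho>\delta>0$ on a compact family $\cQ$, lower semicontinuity gives a rational $\gamma>\delta$ with $\rho>\gamma$ on $\cQ$. Hence there is $j$ such that
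\begin{equation}\label{cofinal}
\cQ\subset\cQ_j,\qquad\delta<\delta_j .
\end{equation}

Apply Theorem~\ref{thm:per} to the first $n$ pairs. This gives a controller $(f_n,g_n,h_n)$ of period $T_n$, and a constant $C_n\ge1$ valid in \eqref{est} for these $n$ pairs. Since $\beta$ is unbounded, we can choose inductively $0<t_1<t_2<\cdots$, tending to infinity, such that $t_{n+1}-t_n$ is a multiple of $T_n$ and
\[
\beta(t_n)\ge C_1C_2\cdots C_n,\qquad \beta(t_n)\ge\sup(|f_n|+|g_n|+|h_n|).
\]
Set $(f,g,h)=0$ on $[0,t_1]$ and $(f,g,h)(t)=(f_n,g_n,h_n)(t-t_n)$ on $[t_n,t_{n+1}]$. The gains vanish near each $t_n$, so this is a scalar controller, and $|f|+|g|+|h|\le\beta$.

Let $\cQ$, $\delta$ and $j$ be as in \eqref{cofinal}, and let $p\in\cQ$. For $t_j\le s\le t$ with $t\in[t_n,t_{n+1})$, we apply \eqref{est} on the successive intervals and obtain
\begin{align*}
|X(t)|_i+|u(t)|&\le C_j\cdots C_n\,e^{-\delta_j(t-s)}|X(s)|_i\\
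&\le\beta(s)(1+t-s)\,e^{-\delta_j(t-s)}|X(s)|_i .
\end{align*}
Since $\delta_j>\delta$, this proves \eqref{estuniv} for $s\ge t_j$. Lemma~\ref{lem:wp} on $[0,t_j]$ extends it to all $s\ge0$.
\end{proof}

\begin{rem}
With $s=0$, \eqref{estuniv} is an exponential estimate of the kind proved in \cite{LPT}. Here the $H^1$ estimate needs no compatibility condition and also holds for pointwise measurements of $y^1$ or $y^1_x$. By Remark~\ref{rem:rho}, the supremum of the rates achieved on each detectable plant is the best possible, even among controllers designed for that plant alone. If $z=y^1(t,1)$, every solution of every cascade decays faster than any exponential. The proof gives no bound on $C$, and the transients may be very large.
\end{rem}

To see that neither the dimension nor the condition on $\beta$ can be improved, consider general linear controllers
\begin{equation}\label{gen}
\dot w=A_cw+B_cz,\qquad u=C_cw+D_cz,\qquad w\in\R^n,
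\end{equation}
whose matrices are measurable and locally bounded functions of time.

\begin{prop}\label{prop:sharp}
(i) There is a detectable plant for which every controller \eqref{gen} with $n=0$ leaves an unbounded solution.

(ii) Every controller \eqref{gen} with bounded matrices, of any dimension, leaves an unbounded solution for some detectable plant.
\end{prop}

\begin{proof}
In both cases we take $N=1$ and $\mu_1=0$.

(i) Let $d_1=\kappa_1=1$, $a_1=\pi^2$ and $\mu_0=(1-\cos\pi x)\,dx$. Then $\rho=3\pi^2$. The moments $m_0=\int_0^1y\,dx$ and $m_1=\int_0^1y\cos\pi x\,dx$ satisfy $\dot m_0=\pi^2m_0-u$ and $\dot m_1=-u$, with $u=D_c(t)(m_0-m_1)$. The matrix of this planar system has trace $\pi^2$. Its fundamental matrix has determinant $e^{\pi^2t}$ and is therefore unbounded.

(ii) Let $L\ge1$ bound the norms of the four matrices. Take $d_1=L$, $\kappa_1=1/L$, $a_1=4L$ and $\mu_0=dx$. Then $\rho=(\pi^2-4)L>0$ and $\dot z=4Lz-u$. Hence
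\[
\tfrac12\tfrac d{dt}(z^2-|w|^2)\ge3Lz^2-2L|z||w|-L|w|^2\ge2L(z^2-|w|^2),
\]
and $z$ is unbounded if $z(0)=1$ and $w(0)=0$.
\end{proof}

\subsection{Extension to semilinear cascades}

Add to the $j$th equation of \eqref{sys} a term $\mathcal N_j(x,y^1,\dots,y^N)$, where $\mathcal N\in C^3([0,1]\times\R^N;\R^N)$, $\mathcal N(x,0)=0$ and $\partial_y\mathcal N(x,0)=0$. Let $\Phi(t,s)$ be the evolution family of the linear closed loop. It is strongly continuous on $\cH^1\times\R$, by the formulas in the proof of Lemma~\ref{lem:wp}. Mild solutions are defined by
\[
X(t)=\Phi(t,0)X(0)+\int_0^t\Phi(t,s)\big(\mathcal N(\cdot,y(s)),0\big)\,ds .
\]

\begin{cor}
Take the controller of Theorem~\ref{thm:univ} with $\beta(t)=1+t$. For every plant $p$, every such $\mathcal N$ and every $0<\delta<\rho(p)$, there are $\epsilon,C>0$ such that, if $|X(0)|_1\le\epsilon$, the mild solution is global and $|X(t)|_1\le Ce^{-\delta t}|X(0)|_1$.
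\end{cor}

\begin{proof}
The map $y\mapsto\mathcal N(\cdot,y)$ is Lipschitz on bounded subsets of $\cH^1$, and $|\mathcal N(\cdot,y)|_1\le C|y|_1^2$ for $|y|_1\le1$. So a unique solution exists as long as it stays bounded. Let $m(t)=\sup_{s\le t}e^{\delta s}|X(s)|_1$. While $m(t)\le1$, \eqref{estuniv} gives
\[
m(t)\le C|X(0)|_1+Cm(t)^2\int_0^\infty(1+s)e^{-\delta s}ds .
\]
If $|X(0)|_1$ is small, continuity of $m$ yields $m(t)\le2C|X(0)|_1$ for all $t$.
\end{proof}

\section{Time-invariant controllers for a known cascade}\label{sec:lti}

In this section $z=y^1(t,1)$, and the matrices in \eqref{gen} are constant, as they are in \cite{LPT}. For $\delta>0$, let $n^*$ be the least $n$ for which some controller \eqref{gen} achieves \eqref{est} on the given plant with a rate strictly larger than $\delta$.

\subsection{Spectral properties of the closed-loop system}

Set
\[
P(\lambda)=\det(\lambda-A_c),\qquad Q(\lambda)=P(\lambda)\big(D_c+C_c(\lambda-A_c)^{-1}B_c\big).
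\]
Every pair of real polynomials with $P$ monic of degree $n$ and $\deg Q\le n$ arises in this way. By \eqref{expsol}, $\lambda$ is a closed-loop eigenvalue exactly when the equations $(\lambda-A_c)w=B_c\alpha$ and $\Delta(\lambda)\alpha=C_cw+D_c\alpha$ have a nonzero solution. The determinant of this system is
\[
\chi=P\Delta-Q .
\]
As in Lemma~\ref{lem:sg}, the closed-loop operator comes from a bounded form on $\cH^1\times\R^n$ that is coercive up to a shift. It generates an analytic semigroup and has compact resolvent, so its eigenvalues determine the decay rate in both norms. Thus the rate can be taken larger than $\delta$ if and only if $\chi$ has no zero in $\re\lambda\ge-\delta$.

The classical bound $|\theta_j'(0,\lambda)|\le Ce^{C\sqrt{|\lambda|}}$ shows that $\Delta$ and $\chi$ are entire of order at most $1/2$. By Hadamard's theorem, each is a constant times the convergent product of the linear factors associated with its zeros.

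\subsection{Least dimension of the controller}

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the zeros of $\Delta$, repeated according to multiplicity. These are the Neumann eigenvalues of the $N$ equations taken together. Assume that $\sigma=\lambda_0+\delta>0$, and set
\[
\Theta=\sum_{k\ge0}\frac{\sigma}{\sigma+\lambda_0-\lambda_k}\ \ge1 .
\]
For $N$ identical equations with $d_j=1$ and $a_j=a$ constant, $\sigma=a+\delta$ and
\[
\Theta=\frac N2\big(1+\sqrt\sigma\coth\sqrt\sigma\big).
\]

\begin{thm}\label{thm:lti}
There is an absolute constant $C$ such that, for every cascade \eqref{sys} with $z=y^1(t,1)$ and every $\delta>\max(0,-\lambda_0)$,
\[
C^{-1}\Theta\le n^*+1\le C\,\Theta .
\]
Moreover, $n^*+1\ge\#\{k\mid\lambda_k>-\delta\}$.
\end{thm}

The lower bound starts from the positivity of the coefficients of a stable function, as in \cite{BGMO}. The upper bound follows the classical scheme of approximating a B\'ezout identity by rational functions \cite[Chapter~9]{CZ}. The point is that the constants do not depend on the plant or on $\delta$.

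\begin{proof}
We use the variable $s=(\lambda+\delta)/\sigma$ and keep the same names for the functions. The zeros of $\Delta$ become $1=s_0\ge s_1\ge\cdots$, and $\Theta=\sum_k(2-s_k)^{-1}$. The requirement is that $\chi$ has no zero in $\re s\ge0$. Nonzero constant factors in $P$ or $\Delta$ can be absorbed in $Q$. All constants below are absolute.

\emph{Lower bound.} Suppose that $\chi$ meets the requirement with $\deg P=n$. Grouping conjugate zeros in its Hadamard product shows that its Taylor coefficients at $0$ all have the same sign, which we may take to be nonnegative. Write $F=P\Delta=\sum F_js^j$. Then $F_j\ge0$ for $j>n$, and $F$ is not a polynomial. So $F^{(n+1)}>0$ on $(0,\infty)$. By Rolle's theorem, $F$ has at most $n+1$ positive zeros, counted with multiplicity. This proves the last assertion.

Let $\mathfrak m(r)=\max_{|s|\le r}|F|$. Since $F(1)=0$, we have $\sum_{j>n}|F_j|\le\sum_{j\le n}|F_j|$. By Cauchy's inequalities,
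\begin{equation}\label{doubling}
\mathfrak m(1)\le2\sum_{j\le n}|F_j|\le4^{n+1}\mathfrak m(1/4).
\end{equation}
A Blaschke factor of the unit disc with its zero in $|s|\le1/2$ has modulus at most $2/3$ on $|s|\le1/4$. Hence \eqref{doubling} shows that $F$ has at most $4(n+1)$ zeros in $|s|\le1/2$. Altogether, at most $5(n+1)$ of the $s_k$ lie in $[-1/2,1]$. Write
\[
F=P_1F_\star,\qquad F_\star(s)=\prod_{s_k<-1/2}\Big(1+\frac s{|s_k|}\Big),
\]
where $P_1$ is a polynomial of degree at most $6(n+1)$. Bernstein's growth inequality gives $\max_{|s|\le1/4}|P_1|\le C^{n+1}\max_{[1/2,1]}|P_1|$. Also,
\[
\mathfrak m(1/4)\le F_\star(1/4)\max_{|s|\le1/4}|P_1|,\qquad \mathfrak m(1)\ge F_\star(1/2)\max_{[1/2,1]}|P_1| .
\]
With \eqref{doubling}, this yields
\[
\frac14\sum_{s_k<-1/2}\frac1{|s_k|+1/2}\le\log\frac{F_\star(1/2)}{F_\star(1/4)}\le C(n+1).
\]
Each of the remaining terms of $\Theta$ is at most $1$. Therefore $\Theta\le C(n+1)$.

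\emph{Upper bound.} Normalize $\Delta=\Delta_1\Delta_2$, where
\[
\Delta_1=\prod_{s_k\ge-1}(s-s_k),\qquad\Delta_2=\prod_{s_k<-1}\Big(1+\frac s{|s_k|}\Big).
\]
Let $\nu=\deg\Delta_1$ and $m=\lceil3\Theta\rceil\ge3$. Then $\nu\le m$ and $\sum_{s_k<-1}|s_k|^{-1}\le m$. So $|\Delta_2(s)|\le e^{m|s|}$ everywhere, and $|\Delta_2(s)|\ge e^{-m}$ for $\re s\ge-1/2$.

Let $G=(s+1)^{m+\nu}\Delta_2$, and let $Q_0$ be the real polynomial of degree less than $\nu$ for which $(G-Q_0)/\Delta_1$ is entire. For $|s|\ge3$,
\[
\frac{Q_0(s)}{\Delta_1(s)}=\frac1{2\pi i}\oint_{|\xi|=2}\frac{G(\xi)\,d\xi}{\Delta_1(\xi)(s-\xi)},
\]
which has modulus at most $C^m$ because $|\Delta_1|\ge1$ on the contour. Define
\[
Y=\frac{G-Q_0}{(s+1)^m\Delta},\qquad Y_0=\frac{(s+1)^\nu}{\Delta_1}.
\]
The function $Y$ is holomorphic in $\re s>-1$. The function $Y_0$ is holomorphic in $|s|>1$ and at infinity, where it equals $1$, and $|Y_0|\le2^m$ for $|s|\ge3$. For some $C_0$ we have, in the half-plane $\re s\ge-1/2$,
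\begin{equation}\label{Ybounds}
|Y-Y_0|\le(C_0/|s|)^m\quad\text{if }|s|\ge3,\qquad |Y|\le C_0^m .
\end{equation}
For $|s|\le3$, the second bound uses the maximum principle for $(G-Q_0)/\Delta_1$.

Put $\zeta=(1-s)/(1+s)$. The half-plane $\re s>0$ becomes the unit disc, and $\re s>-1/2$ becomes the disc $\Omega=\{|\zeta-1|<2\}$. By \eqref{Ybounds}, $Y$ is continuous on $\overline\Omega$ and equals $1$ at $\zeta=-1$. Write $Y=\sum c_j\zeta^j$, with real $c_j$. On $\partial\Omega$ we have $|\zeta|^2=1+2/|s|^2$ and $|d\zeta|=2|ds|/|s|^2$.

Take $R_0\ge\max(3,C_0)$ and $r=(1+2/R_0^2)^{1/2}$. The identity $|\zeta|^2=1-4\re s/|1+s|^2$ shows that $|s|\ge R_0$ on $\{|\zeta|\le r\}\setminus\Omega$. Apply Cauchy's formula to $Y\zeta^{-j-1}$ on $\{|\zeta|<r\}\cap\Omega$, and Cauchy's theorem to $Y_0\zeta^{-j-1}$ on $\{|\zeta|<r\}\setminus\overline\Omega$. Adding the two identities gives
\[
|c_j|\le C^mr^{-j}+\frac1{2\pi}\int_{\partial\Omega\cap\{|\zeta|\le r\}}|Y-Y_0|\,|\zeta|^{-j-1}|d\zeta| .
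\]
On this arc, $\sum_{j\ge0}|\zeta|^{-j-1}=(|\zeta|+1)|s|^2/2$. Since $m\ge3$, we obtain
\[
\sum_{j>n}|c_j|\le\frac{C^mr^{-n}}{r-1}+\int_{\re s=-1/2,\ |s|\ge R_0}\Big(\frac{C_0}{|s|}\Big)^3|ds| .
\]
Fix the absolute constant $R_0$ so that the integral is at most $1/4$. The first term is then at most $1/4$ for some integer $n$ with $m\le n\le Cm$.

Write $\widetilde Y=\sum_{j\le n}c_j\zeta^j=P(s)/(s+1)^n$. Then $|\widetilde Y-Y|\le1/2$ on $\re s\ge0$ and at infinity, so $\deg P=n$. Take $Q=-(s+1)^{n-m}Q_0$, which has degree less than $n$. By the definition of $Y$,
\[
P\Delta-Q=(s+1)^{n+\nu}\Delta_2\Big(1+(\widetilde Y-Y)\frac{\Delta_1}{(s+1)^\nu}\Big).
\]
The zeros of $\Delta_1$ lie in $[-1,1]$, so $|\Delta_1|\le|s+1|^\nu$ for $\re s\ge0$. Hence $P\Delta-Q$ has no zero there, and $n^*\le n\le C\Theta$.
\end{proof}

\begin{rem}
A cascade of $N$ unstable equations requires $n\ge N-1$, so no controller \eqref{gen} with constant matrices can replace the one in Theorem~\ref{thm:univ}. Time variation is already needed in Theorem~\ref{thm:per}. Take $d_j=\kappa_j=1$ and $a_j=a\ge0$. Exponential stability forces $\chi(a)=-Q(a)$ to have the sign of $\chi$ at $+\infty$, which is $(-1)^N$. So no such controller stabilizes both $N=1$ and $N=2$.
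\end{rem}

\section{Conclusion}\label{sec:concl}

One linear time-varying controller with a scalar state stabilizes every detectable cascade \eqref{sys}, at every rate below the limit set by the unobservable modes. For a measurement at the free end, a linear time-invariant controller needs a dimension $n$ with $n+1$ at least of order $\Theta$, even when the plant is known, and this order suffices. We have not estimated the overshoot of the scalar controller, and we do not know whether the factor $\beta(s)$ in \eqref{estuniv} can be removed. We also leave open the analogue of Theorem~\ref{thm:lti} for other sensors.

\end{document}
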